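# Causal Matrix Completion under Two-Sided Span Inclusion: A Sharp Spectral Threshold for Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic nearest neighbors (SNN) imputes entries that are missing not at random by regressing on a fully observed "anchor" block. A pattern must be polynomially dense before it is sure to contain such blocks, while classical matrix completion needs only logarithmically many random observations per row. We ask whether a better algorithm could close this gap. We keep the span assumption behind SNN and impose it on both rows and columns: any $\mu$ latent factors observed in a common row or column span the $r$-dimensional latent space. The answer depends on the second singular value $\lambda$ of the degree-normalized pattern, and it changes abruptly at $1/(2r-1)$.

Fix $r\ge2$, $\mu\ge2r$ and $\varepsilon>0$. For large $n$, we construct $n\times n$ patterns with $\lambda\le1/(2r-1)+\varepsilon$ and $n^{1-O(1/r)}$ observations in every row and column that identify no missing entry. Two well-conditioned matrices satisfying the assumption agree wherever the pattern is observed and differ everywhere else. Conversely, if $\lambda$ is bounded away from $1$, iterated SNN recovers the matrix from $O(n^{1-1/(r+1)})$ noiseless observations per row and column. If $\lambda$ is below $1/(2r-1)$ by a fixed margin, a constant number per row and column identifies the matrix, with no anchors and no incoherence.

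## 1 Introduction

In a recommender system, the tastes that determine a rating also determine whether it is given. In a panel study, the traits that drive a region's outcomes also drive the policies it adopts. In both cases the data are missing not at random (MNAR).

Agarwal, Dahleh, Shah and Shen (2021), henceforth ADSS, proposed a model in which the observation pattern may depend arbitrarily on the latent factors. In place of random sampling they assume *linear span inclusion*: any $\mu$ rows observed in a column can synthesize the target row. Their estimator, SNN, learns the synthetic weights from a fully observed anchor block.

Anchors are expensive. A random $n\times n$ pattern needs $n^{1-O(1/r)}$ observations per row before it contains even an $r\times r$ block. Convex methods succeed on random patterns that are far sparser (Candès and Tao, 2010). One might therefore expect a better estimator to need only span inclusion and a well-connected pattern.

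We show that this expectation fails unless the pattern expands beyond a precise threshold. Short of that threshold, every method needs $n^{1-\Theta(1/r)}$ observations per row in the worst case.

### 1.1 How a Well-Connected Pattern Can Hide Every Entry: A Teaser

Represent the 60 rotations of an icosahedron by unit quaternions $X_1,\dots,X_{60}\in\mathbb R^4$. Observe entry $(a,b)$ exactly when $X_a\perp X_b$, that is, when the two rotations differ by one of the 15 half-turns. This pattern is a Cayley graph of the alternating group $A_5$. By the character table, its normalized eigenvalues are $1,\ 1/5,\ 0$ and $-1/3$, so it is a good expander.

Split $\mathbb R^4$ into two generic orthogonal planes, write $X_a=(u_a,u_a')$, and set
$$A_{ab}=\langle u_a,u_b\rangle,\qquad A'_{ab}=-\langle u'_a,u'_b\rangle .$$
Both matrices have rank two, and all their $2\times2$ minors are nonzero. We observe 900 entries of a matrix with 236 degrees of freedom. Yet $A_{ab}-A'_{ab}=\langle X_a,X_b\rangle$, so the matrices agree on every observed entry and differ on all 2700 missing ones.

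We will see that $1/3$ is the critical value for rank two, and that the phenomenon persists in large and dense patterns.

### 1.2 Problem Statement

Let $A=UV^\top\in\mathbb R^{m\times n}$ have rank $r\ge2$, with row factors $u_a\in\mathbb R^r$ and column factors $v_b\in\mathbb R^r$. The pattern $D\in\{0,1\}^{m\times n}$ may depend on the factors in any way. When $D_{ab}=1$ we observe $Y_{ab}=A_{ab}+E_{ab}$, where the noise has mean zero given $(U,V,D)$.

We say that $D$ *identifies* $A$ if no other matrix of rank at most $r$ agrees with $A$ on the observed entries. We ask which patterns identify every matrix that satisfies span inclusion.

### 1.3 Contributions & Paper Organization

**Section 2: Related works.** We compare with anchor-based, generic and expander-based completion.

**Section 3: Identification without anchors.** Under two-sided span inclusion, Theorem 1 identifies the matrix when the second singular value is below $1/(2r-1)$ and the degrees exceed a constant that depends on $r$, $\mu$ and the margin.

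**Section 4: An algorithm for dense patterns.** Under the same assumption and any fixed spectral gap, Theorem 2 shows that iterated SNN completes a noiseless $n\times n$ matrix at density $O(n^{-1/(r+1)})$.

**Section 5: The lower bound.** Theorem 3 is our main result. For $\mu\ge r+2$, it gives polynomially dense patterns, with second singular value arbitrarily close to $1/(2r-1)$, that identify no missing entry. Theorem 4 shows that the same threshold governs mean-square consistency under noise, given a quantitative form of span inclusion.

### 1.4 Notations

Following ADSS, let $\mathsf{NR}(b)=\{a:D_{ab}=1\}$ and $\mathsf{NC}(a)=\{b:D_{ab}=1\}$. Let $d\ge1$ be the smallest size of any of these sets, and let $|D|$ be the number of observed entries. We write $\tau_1\ge\tau_2\ge\cdots$ for singular values, and define
$$\lambda(D)=\tau_2\left(\left[\frac{D_{ab}}{\sqrt{|\mathsf{NC}(a)|\,|\mathsf{NR}(b)|}}\right]\right),\qquad \lambda_*=\frac1{2r-1}.$$
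The pattern is connected exactly when $\lambda(D)<1$.

## 2 Related Works

**Anchors and panel data.** The revised treatment of SNN by Agarwal et al. (2026) strengthens its inferential theory and states span conditions for both rows and columns. It still requires an anchor block. Bai and Ng (2021) and Yan and Wainwright (2024) also rely on fully observed blocks. Chen, Xi and Yu (2024) treat arbitrary patterns, for additive and rank-one matrices.

**Generic completability.** Singer and Cucuringu (2010), Király, Theran and Tomioka (2015), and Pimentel-Alarcón, Boston and Nowak (2016) study patterns that determine almost every matrix. The excluded null set depends on the pattern, and an MNAR mechanism can choose the pattern so that the truth falls inside it. The iteration in Section 4 is a form of the closure procedure of Király, Theran and Tomioka. Our contribution there is its worst-case analysis.

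**Deterministic patterns.** Heiman, Schechtman and Shraibman (2014) bound the mean-square error by a multiple of $\lambda(D)$, which does not give exact recovery. Chatterjee (2020) characterizes the sequences of patterns that allow approximate recovery of all bounded low-rank matrices. Liu et al. (2018) combine a span condition with a conditioning requirement.

The closest positive result is due to Bhojanapalli and Jain (2014). They state exact recovery when $\lambda(D)\lesssim1/(\mu_0r)$, where $\mu_0$ is the coherence, provided every set of $d$ factors is nearly isotropic. Burnwal and Vidyasagar (2019) point out a gap in that proof and establish a version with an extra density condition. Those results concern an efficient algorithm. Theorem 1 concerns uniqueness only, but it needs neither incoherence nor conditioning, and its constant is optimal.

Bhojanapalli and Jain also show that incoherence alone is insufficient. Our counterexample must in addition have factors in general position and nearly extremal expansion.

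**Sources of the techniques.** Combining radial isotropy with a spectral bound is the idea of Forster (2002). Our quadratic test function is the one behind spectral bounds for orthogonal representations, which go back to Lovász (1979). Dense point–hyperplane incidence graphs built from thinned lattices appear in Brass and Knauer (2003) and Sudakov and Tomon (2024). We add control of the spectrum, using the circle method and a classical lemma of Vinogradov. To our knowledge, the sharp threshold and the dense examples approaching it are new.

## 3 A Framework for Completion without Anchors

### 3.1 Assumptions

**Assumption 1 (Two-sided span inclusion).** For every column $b$, any $\mu$ of the factors $(u_a)_{a\in\mathsf{NR}(b)}$ span $\mathbb R^r$. For every row $a$, any $\mu$ of the factors $(v_b)_{b\in\mathsf{NC}(a)}$ span $\mathbb R^r$.

**Interpretation.** The first half is Assumption 3 of ADSS, imposed at every entry. The second half is its transpose. It implies their subspace inclusion condition (Assumption 7) for every anchor with at least $\mu$ columns.

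### 3.2 Identification

**Theorem 1.** *Let Assumption 1 hold. If $d\ge4r\mu$ and*
$$\lambda(D)<\frac{1-2\mu/d}{2r-1},$$
*then $D$ identifies $A$.*

**Interpretation.** A bipartite Ramanujan graph of degree $d\ge\max\{16r^2,4r\mu\}$ has $\lambda(D)<1/(2r)$, so it meets these conditions. Such graphs can have arbitrarily large girth (Lubotzky, Phillips and Sarnak, 1988). Identification is therefore possible without even a $2\times2$ anchor.

## 4 Iterated SNN on Dense Patterns

### 4.1 Algorithm

Without noise, SNN can use $r\times r$ anchors, and its imputations can be reused.

> **Iterated SNN.** Mark the observed entries as known. Look for an unknown entry $(i,j)$ with sets $I,J$ of size $r$ such that $A_{I,J}$, $A_{i,J}$ and $A_{I,j}$ are known and $A_{I,J}$ is invertible. Set $A_{ij}=A_{i,J}A_{I,J}^{-1}A_{I,j}$ and mark it as known. Repeat until no such entry exists.

Each step is forced by the rank constraint. The running time is polynomial for fixed $r$.

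### 4.2 Exact Recovery

**Theorem 2.** *Let Assumption 1 hold, let $E=0$, and let $m\le n$. Suppose that at least a fraction $p$ of every row and every column is observed, and that $\lambda(D)\le1-g$ with $g>0$. If*
$$\min\{np^{r+1},\,mp^2\}\ge 16r\mu/g,$$
*then iterated SNN recovers every entry of $A$.*

## 5 Theoretical Results

### 5.1 Additional Assumptions

Estimation under noise calls for a quantitative form of span inclusion.

**Assumption 2 (Stable span inclusion).** All factors have norm at most $1$. For every unit vector $w$ and column $b$, at most a fraction $\theta$ of the rows $a\in\mathsf{NR}(b)$ satisfy $|\langle u_a,w\rangle|<\kappa$. The same holds with rows and columns exchanged.

**Assumption 3 (Sub-gaussian noise).** Given $(U,V,D)$, the $E_{ab}$ are independent, have mean zero, and have sub-gaussian norm at most $\sigma$.

### 5.2 Dense Patterns That Identify No Missing Entry

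For $\mu\ge r+2$, define
$$s=\frac{(r+1)(\mu-r+1)}{\mu}.$$
Then $s>2$. Also $s>r/2$ when $\mu\ge2r$, and $s\to r+1$ as $\mu\to\infty$.

**Theorem 3.** *Fix $r\ge2$, $\mu\ge r+2$ and $\varepsilon\in(0,1)$. There are constants $c,C>0$ such that the following holds for all large $n$ and all $m\le n$ with $m(mn)^{-1/s}\ge n^{\varepsilon}$. There exist a pattern $D\in\{0,1\}^{m\times n}$ and rank-$r$ matrices $A,A'$ such that:*

*(a) $\lambda(D)\le\lambda_*+\varepsilon$.*

*(b) The observed fraction of every row and every column lies between $c(mn)^{-1/s}$ and $C(mn)^{-1/s}$.*

*(c) $A_{ab}=A'_{ab}$ if and only if $D_{ab}=1$. Moreover, $|A_{ab}-A'_{ab}|\ge c$ for at least a fraction $1-\varepsilon$ of all entries.*

*(d) In each matrix, any $\mu$ row factors span $\mathbb R^r$, and so do any $\mu$ column factors. In particular, Assumption 1 holds.*

*(e) Each matrix has $\tau_r\ge c\sqrt{mn}$ and satisfies Assumption 2 with $\theta=\varepsilon$ and $\kappa=c$.*

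Under any common noise law, $A$ and $A'$ generate identically distributed data. Every estimator of entry $(i,j)$ therefore has expected error at least $|A_{ij}-A'_{ij}|/2$ under one of them.

Taking $m=n$ in Theorems 1 to 3 gives a dichotomy.

**Corollary 1.** *Fix $r\ge2$, $\mu\ge r+2$ and $\lambda\in(0,1)$. Let $d_n$ be the least integer such that every $n\times n$ pattern with $d\ge d_n$ and $\lambda(D)\le\lambda$ identifies every matrix satisfying Assumption 1. Then, for large $n$,*
$$d_n=O(1)\quad\text{if }\lambda<\lambda_*,\qquad\qquad c\,n^{1-2/s}\le d_n\le C\,n^{1-1/(r+1)}\quad\text{if }\lambda>\lambda_*.$$

### 5.3 Consistency under Noise

Let $\widehat A$ minimize $\sum_{D_{ab}=1}(Y_{ab}-\widehat A_{ab})^2$ over matrices whose factors lie in the unit ball of $\mathbb R^r$. We measure error over all entries, observed or not, with degree weights:
$$\mathcal L(\widehat A,A)=\sum_{a,b}\frac{|\mathsf{NC}(a)|\,|\mathsf{NR}(b)|}{|D|^2}\,(\widehat A_{ab}-A_{ab})^2 .$$

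**Theorem 4.** *Fix $r\ge2$, $\kappa>0$, $\sigma$, $\theta\le1/(4r)$ and $\lambda<(1-2\theta)\lambda_*$. Then $\mathbb E\,\mathcal L(\widehat A,A)\to0$ as $d\to\infty$, uniformly over all dimensions, all patterns with $\lambda(D)\le\lambda$, and all models satisfying Assumptions 2 and 3.*

This fails for every $\lambda>\lambda_*$ and $\theta>0$ once $\kappa$ is small enough. Indeed, parts (b) and (c) of Theorem 3 keep $\mathcal L(A',A)$ bounded away from zero, so no estimator is uniformly consistent.

### 5.4 Discussion of Results

**How far SNN can be improved.** Suppose the spectral bound is fixed in $(\lambda_*,1)$. Iterated SNN needs density $n^{-1/(r+1)}$, and no method can be guaranteed to work below density $n^{-2/s}$. For large $\mu$, the ratio of these exponents tends to $2$. For thin matrices the gap is smaller: if $m=n^\gamma$ with $2/(r+1)\le\gamma\le1$, the ratio tends to $1+\gamma$.

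**Relation to the identification theorem of ADSS.** Their Theorem 1 expresses $A_{ij}$ through synthetic weights that are taken as known. In our example such weights exist for every entry, but the data do not determine them. This happens although the entries are bounded, the factors are strong, and the degrees are comparable.

**What remains open.** The exact exponent in Corollary 1 is undetermined. Theorem 1 comes with no efficient algorithm. Theorem 4 gives neither a rate nor an entry-wise bound.

## Appendix A: Proof of Theorem 1

A pair $(X,Z)$ has *maximal correlation at most $\lambda$* if
$$|\mathbb E f(X)g(Z)|\le\lambda\,\|f(X)\|_{L^2}\|g(Z)\|_{L^2}\qquad\text{whenever }\mathbb Ef(X)=0. \tag{1}$$
Summing over coordinates extends (1) to matrix-valued $f,g$ with the Frobenius inner product. If $(a,b)$ is a uniformly random observed entry, then (1) holds for $(a,b)$ with $\lambda=\lambda(D)$.

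**Lemma 1.** *Let (1) hold with $\lambda\le1$. Let $S$ and $T$ be events determined by $X$ and by $Z$, respectively. Suppose that $\mathbb P(S\setminus T)\le\theta\mathbb P(S)$ and $\mathbb P(T\setminus S)\le\theta\mathbb P(T)$, with $\theta<1$. Then either both events are null, or*
$$(1-\lambda)\big(1-\max\{\mathbb P(S),\mathbb P(T)\}\big)\le\theta .$$

*Proof.* If one event is null, so is the other. Otherwise put $t=\sqrt{\mathbb P(S)\mathbb P(T)}>0$, and note that $\sqrt{\mathbb P(S^c)\mathbb P(T^c)}\le1-t$. Applying (1) to the centered indicators gives
$$(1-\theta)t\le\mathbb P(S\cap T)\le t^2+\lambda t(1-t).$$
Hence $(1-\lambda)(1-t)\le\theta$. ∎

We use the following existence theorem for radial isotropic position (Dümbgen and Tyler, 2005). Let $X$ be a nonzero random vector in $\mathbb R^k$ with $\mathbb P(X\in L)<\dim(L)/k$ for every proper nonzero subspace $L$. Then there is an invertible $M$ such that $x=MX/|MX|$ satisfies $\mathbb E\,xx^\top=I/k$.

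**Lemma 2.** *Let $X,Z\in\mathbb R^{2r}$ be almost surely orthogonal. Suppose that, almost surely, the conditional laws of $X$ given $Z$ and of $Z$ given $X$ put mass at most $\theta\le1/(4r)$ on every subspace of dimension less than $r$. If (1) holds with $\lambda<(1-2\theta)\lambda_*$, then there is a subspace $W$ with $X\in W$ and $Z\in W^\perp$ almost surely.*

*Proof.* Among nonzero subspaces, let $W$ maximize $\mathbb P(X\in W\setminus\{0\})/\dim W$. The maximum exists by upper semicontinuity on the Grassmannians. Choose a maximizer of least dimension $k$, and put $\rho=\mathbb P(X\in W\setminus\{0\})$. Since $\mathbb P(X=0)\le\theta$, comparison with $\mathbb R^{2r}$ gives
$$\rho\ge(1-\theta)\frac{k}{2r}. \tag{2}$$

*Case $k<r$.* Here $\rho\le\theta\le1/(4r)$, which contradicts (2).

*Case $k>r$.* By minimality of $k$, the law of $X$ conditioned on $W\setminus\{0\}$ meets the hypothesis for radial isotropy in $W$. Let $M:W\to W$ be the resulting map. With $P_W$ the orthogonal projection, define
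$$x=\frac{MX}{|MX|}\ \text{ if }X\in W\setminus\{0\},\qquad z=\frac{M^{-\top}P_WZ}{|M^{-\top}P_WZ|}\ \text{ if }Z\notin W^\perp .$$
Let $f=xx^\top-I_W/k$ and $g=zz^\top-I_W/k$ on these events, and let each be zero otherwise. Then
$$\mathbb Ef=0,\qquad\mathbb E\|f\|_F^2=\rho(1-1/k),\qquad\mathbb E\|g\|_F^2\le1-1/k.$$
When both $x$ and $z$ are defined they are orthogonal, so $\langle f,g\rangle=-1/k$. Since $\dim W^\perp<r$, this happens with probability at least $(1-\theta)\rho$. Now (1) and (2) give
$$\lambda\ge\frac{(1-\theta)\sqrt\rho}{k-1}\ge(1-\theta)^{3/2}\,\frac{\sqrt{k/(2r)}}{k-1}\ge\frac{1-2\theta}{2r-1}.$$
The last step uses that $\sqrt k/(k-1)$ is decreasing. This contradicts the hypothesis on $\lambda$.

*Case $k=r$.* Let $S=\{X\notin W\}$ and $T=\{Z\notin W^\perp\}$. On $T\setminus S$, the vector $X$ lies in $W\cap Z^\perp$, which has dimension $r-1$. Hence $\mathbb P(T\setminus S)\le\theta\mathbb P(T)$, and symmetrically $\mathbb P(S\setminus T)\le\theta\mathbb P(S)$.

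By (2), $\mathbb P(S^c)\ge(1-\theta)/2$, and so $\mathbb P(T^c)\ge(1-3\theta)/2$. As $\theta\le1/8$, both are at least $5/16$. Since $\lambda<1/3$ and $\frac23\cdot\frac5{16}>\frac18$, Lemma 1 shows that $S$ and $T$ are null. ∎

*Proof of Theorem 1.* Let $A'_{ab}=\langle u'_a,v'_b\rangle$, with factors in $\mathbb R^r$, agree with $A$ on the observed entries. Put
$$X_a=(u_a,u'_a),\qquad Z_b=(v_b,-v'_b),\qquad\text{so that}\qquad\langle X_a,Z_b\rangle=A_{ab}-A'_{ab}. \tag{3}$$
By Assumption 1, a subspace of dimension less than $r$ contains fewer than $\mu$ of the vectors $(X_a)_{a\in\mathsf{NR}(b)}$. The same holds for $(Z_b)_{b\in\mathsf{NC}(a)}$. Apply Lemma 2 to a uniformly random observed entry, with $\theta=\mu/d$. Every $X_a$ lies in $W$ and every $Z_b$ lies in $W^\perp$, so $A=A'$. ∎

## Appendix B: Proof of Theorem 2

Here "known" refers to the state in which the algorithm stops. Put $\theta=g/(16r)$. The hypothesis gives
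$$\frac{\mu}{np^{r+1}}\le\theta,\qquad\frac\mu d\le\frac\mu{mp^2}\le\theta .$$
Call a set $I$ of $r$ rows a *basis* if its factors are independent. Let $C(I)$ be the set of columns known on all of $I$, and let $R(I)$ be the set of rows known on all of $C(I)$. We use two facts.

1. If a row is known on a spanning subset of $C(I)$, then it lies in $R(I)$. Otherwise the algorithm could take another step.
2. If $C(I)$ is spanning and $I'\subseteq R(I)$ is a basis, then $C(I')=C(I)$. Clearly $C(I')\supseteq C(I)$. Fact 1 then gives $I\subseteq R(I')$, which is the reverse inclusion.

*Labelling the columns.* Draw a uniform observed entry $(a,b)$, and then a tuple $I$ of $r$ independent uniform rows from $\mathsf{NR}(b)$. By Assumption 1, $I$ fails to be a basis with probability at most $r\theta$.

There are $m^{r+1}$ tuples of $r+1$ rows, and each outcome $(I,a,b)$ has probability at most $1/(|D|(pm)^r)$. So the probability that the rows $(I,a)$ have fewer than $\mu$ observed columns in common is at most
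$$\frac{\mu m^{r+1}}{|D|(pm)^r}\le\frac{\mu}{np^{r+1}}\le\theta .$$

Given bases $I_b\subseteq\mathsf{NR}(b)$, call an observed entry $(a,b)$ *good* if the rows $(I_b,a)$ have at least $\mu$ observed columns in common. By averaging, we can fix the bases so that at most a fraction $(r+1)\theta$ of the observed entries are not good. Give column $b$ the label $C(I_b)$, which contains $b$.

If $(a,b)$ is good, then $C(I_b)$ is spanning and $a\in R(I_b)$ by Fact 1. Suppose that two columns share $\mu$ rows that are good for both. These rows contain a basis, so by Fact 2 the two columns have the same label.

*One label dominates.* Draw a uniform observed entry $(a,b)$, and then $b'$ uniformly from $\mathsf{NC}(a)$. The labels of $b$ and $b'$ differ with probability at most
$$2(r+1)\theta+\frac{\mu n^2}{|D|\,pn}\le(2r+3)\theta .$$
Let $\pi_j$ be the probability that $b$ has the $j$-th label, and write $\lambda=\lambda(D)$. By (1), the labels agree with probability at most
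$$\sum_j\big(\pi_j^2+\lambda^2\pi_j(1-\pi_j)\big)\le\lambda^2+(1-\lambda^2)\max_j\pi_j .$$
Hence some label $C=C(I)$ satisfies $\mathbb P(b\notin C)\le(2r+3)\theta/g\le7/32$. In particular, some row has $\mu$ observed entries in $C$, so $C$ is spanning.

*The dominant label covers everything.* Let $R=R(I)$. A row with $\mu$ observed entries in $C$ lies in $R$, by Fact 1. A column with $\mu$ observed entries in $R$ lies in $C$, by Fact 2.

Thus $S=\{a\notin R\}$ and $T=\{b\notin C\}$ satisfy the hypotheses of Lemma 1. Both have probability less than $1/2$, because $\mathbb P(S)\le\mathbb P(T)/(1-\theta)$. Since $g/2>\theta$, both are null. Every entry is therefore known. ∎

## Appendix C: Proof of Theorem 3

As in the teaser, we observe an entry when two vectors in $\mathbb R^{2r}$ are orthogonal. On the full sphere, this relation has second singular value exactly $\lambda_*$. We discretize it on a lattice, where exact orthogonality is frequent, and then subsample to reach general position.

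The lattice brings extra singular values, which come from congruences. We work over $\mathbb Z[\varphi]$, with $\varphi$ the golden ratio, because this ring has no quotient small enough to push them above $\lambda_*$.

Throughout, $k=2r$, $\ell=k-2$ and $e(t)=\exp(2\pi it)$. Constants may depend on $r,\mu,\varepsilon$, and limits are taken as $n\to\infty$.

### C.1 The continuous model

For $\xi=(x,z)$ and $\eta=(y,z')$ in $\mathbb R^\ell\times\mathbb R$, put
$$X(\xi)=(1,x,z),\qquad Z(\eta)=(z',y,1),\qquad B(\xi,\eta)=\langle X(\xi),Z(\eta)\rangle=z+z'+x\cdot y .$$
Let $\varrho(\xi)=|X(\xi)|=|Z(\xi)|$, and define
$$(\mathcal Tf)(\xi)=\int f(y,-z-x\cdot y)\,dy.$$

The Funk transform averages an even function on $S^{k-1}$ over the great sphere orthogonal to a given point. On harmonics of degree $2j$ its eigenvalue is $(-1)^j\prod_{i=1}^j\frac{2i-1}{k+2i-3}$ (Groemer, 1996). Its two largest singular values are therefore $1$ and $\lambda_*$.

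In our coordinates, surface measure on the sphere is $\varrho^{-k}d\xi$. Up to antipodes, the great sphere orthogonal to $X(\xi)$ is the radial projection of the affine plane $\{Z(y,-z-x\cdot y)\}$. This plane has area element $(1+|x|^2)^{1/2}dy$ and lies at distance $\varrho(\xi)(1+|x|^2)^{-1/2}$ from the origin. The uniform probability on the great sphere is thus $c_k\varrho(\xi)\varrho(\eta)^{1-k}dy$, for a constant $c_k$. Consequently, the operator $c_k\varrho^{1-r}\mathcal T\varrho^{1-r}$ on $L^2(\mathbb R^{k-1})$ has the same singular values as the Funk transform.

Fix an $r$-dimensional subspace $F\subset\mathbb R^k$ such that the projections onto $F$ and onto $F^\perp$ are injective on every $r$-dimensional subspace defined over $\mathbb Q(\sqrt5)$. There are countably many such subspaces, so almost every $F$ works.

Fix a small $\delta>0$. We choose a continuous, compactly supported, nonzero cutoff $\psi:\mathbb R^{k-1}\to[0,1]$ such that, with $\omega=\psi\varrho^{1-k}$, every $\xi\in\operatorname{supp}\psi$ satisfies
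$$X(\xi),Z(\xi)\notin F\cup F^\perp,\qquad c_k\,\varrho(\xi)\,\mathcal T\omega(\xi)\ge1-\delta. \tag{4}$$

To construct $\psi$, view it as a function of the unit vector $X(\xi)/\varrho(\xi)$. Make it vanish within distance $t$ of five subspaces: the four excluded by (4), and the last coordinate axis. Make it also vanish within distance $t^2$ of the hyperplane where the first coordinate is zero. Let it equal $1$ beyond twice these distances.

The quantity $c_k\varrho\mathcal T\omega$ is the average of $\psi$ over a great sphere. The five subspaces have dimension at most $r<k-1$, so their neighborhoods cover a fraction $O(t)$ of any great sphere. The neighborhood of the hyperplane covers a fraction $O(t^2/t)$, because for $\xi\in\operatorname{supp}\psi$ the last coordinate has norm at least $t$ as a functional on $X(\xi)^\perp$. Taking $t$ small gives (4).

Put $h=(c_k\psi)^{1/2}\varrho^{1-r}$. Multiplication by $\sqrt\psi$ is a contraction, so
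$$\tau_1(h\mathcal Th)\le1,\qquad\tau_2(h\mathcal Th)\le\lambda_*,\qquad\frac{\omega}{\mathcal T\omega}\le\frac{h^2}{1-\delta}\ \text{ on }\operatorname{supp}\psi. \tag{5}$$

### C.2 The construction

Let $\mathcal O=\mathbb Z[\varphi]$, where $\varphi^2=\varphi+1$. Its two real embeddings $\iota_1,\iota_2$ make it a lattice of covolume $\sqrt5$ in $\mathbb R^2$. For a large constant $K$, set
$$H_1=\lceil Km^{1/(2s)}\rceil,\qquad H_2=\lceil Kn^{1/(2s)}\rceil,\qquad H=H_1H_2 .$$
Then $H_1\le H_2$, $H_1\to\infty$, and $m/H^2\ge cn^\varepsilon$.

A *row type* is a point $\xi=(x,z)\in\mathcal O^{\ell+1}$, and a *column type* is a point $\eta=(y,z')\in\mathcal O^{\ell+1}$. For $j=1,2$, their real positions are
$$\xi^{(j)}=(\iota_jx/H_1,\ \iota_jz/H),\qquad\eta^{(j)}=(\iota_jy/H_2,\ \iota_jz'/H).$$
Note that $B(\xi^{(j)},\eta^{(j)})=\iota_jB(\xi,\eta)/H$. For a function $f$ on $\mathbb R^{k-1}$, write $\tilde f(\xi)=f(\xi^{(1)})f(\xi^{(2)})$, and similarly for $\eta$.

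Let $P_1$ and $P_2$ be the laws on row and column types that are proportional to $\tilde\omega$. Each is supported on a product of $k-1$ coordinate boxes, of total size polynomial in $n$. Each is bounded by a constant times the uniform law on that product, and this constant does not depend on $K$.

Draw $\xi_1,\dots,\xi_m\sim P_1$ and $\eta_1,\dots,\eta_n\sim P_2$ independently. Let $X_a$ and $Z_b$ be the unit vectors along $X(\xi_a^{(1)})$ and $Z(\eta_b^{(1)})$. Define
$$D_{ab}=\mathbf 1\{B(\xi_a,\eta_b)=0\},\qquad A_{ab}=\langle P_FX_a,P_FZ_b\rangle,\qquad A'_{ab}=-\langle P_{F^\perp}X_a,P_{F^\perp}Z_b\rangle .$$
Since $A_{ab}-A'_{ab}=\langle X_a,Z_b\rangle$ and $\iota_1$ is injective, the matrices agree exactly on the observed entries.

### C.3 The spectrum of the lattice

Give each row type a mass $v_1$ equal to the covolume of the lattice $\{(\xi^{(1)},\xi^{(2)})\}$. Define $v_2$ likewise for column types. Explicitly,
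$$v_j=5^{(\ell+1)/2}H_j^{-2\ell}H^{-2}.$$
Put $\Gamma=H^2/\sqrt5$. Let $\mathcal N$ be the operator between the resulting $L^2$ spaces with kernel
$$\Gamma\,\tilde h(\xi)\,\tilde h(\eta)\,\mathbf 1\{B(\xi,\eta)=0\}.$$

**Lemma 3.** $\limsup\tau_2(\mathcal N)\le\lambda_*$.

We first bound an exponential sum. On the support of $\tilde h$, each coordinate of $x$ has the form $x_1+x_2\varphi$ with integers $|x_i|\le M_1:=LH_1$, for a constant integer $L$. Each coordinate of $y$ has the form $y_1+y_2\varphi$ with $|y_i|\le M_2:=LH_2$. For an additive character $\alpha$ of $\mathcal O$, let $N(\alpha)$ be the operator norm of the matrix $[\alpha(xy)]$, with scalar indices $x,y$ in these two ranges.

**Lemma 4.** *For every $\delta'>0$ there are constants $Q,R$ such that the following holds for large $n$. If $N(\alpha)\ge\delta'H$, then*
$$\alpha(t)=\chi(t)\,e\big((\beta_1\iota_1t+\beta_2\iota_2t)/H\big) \tag{6}$$
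*for a character $\chi$ of $\mathcal O/Q\mathcal O$ and some $|\beta_1|,|\beta_2|\le R$.*

*Proof.* Constants here may depend on $\delta'$, and $\|\cdot\|$ denotes distance to the nearest integer. Write $\alpha(1)=e(\vartheta_1)$ and $\alpha(\varphi)=e(\vartheta_2)$. We have
$$xy=x_1y_1+(x_1y_2+x_2y_1)\varphi+x_2y_2\varphi^2 .$$
Split the matrix into blocks by fixing $(x_2,y_2)$. Up to row and column phases, each block equals $[e(\vartheta_1x_1y_1)]$. Fixing $(x_2,y_1)$ instead gives blocks $[e(\vartheta_2x_1y_2)]$. In either case $N(\alpha)$ is at most $C\sqrt{M_1M_2}$ times the norm of one block. So both kinds of block have squared norm at least $cM_1M_2$.

Bound the Gram matrix of a block by its largest absolute row sum. For $\vartheta\in\{\vartheta_1,\vartheta_2\}$ this gives
$$\sum_{|t|\le2M_1}\min\Big\{2M_2+1,\frac1{2\|\vartheta t\|}\Big\}\ge cM_1M_2 .$$
Hence at least $c'M_1$ of these integers $t$ satisfy $\|\vartheta t\|\le C/M_2$. Two of them differ by some $1\le q\le C'$, so $\gamma:=\|q\vartheta\|\le2C/M_2$.

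One residue class modulo $q$ contains at least $c''M_1$ of these integers. Along that class, $\vartheta t$ moves around the circle in steps of size $\gamma$. It travels a total distance $O(M_1/M_2)=O(1)$. If $\gamma>0$, it therefore lands within $C/M_2$ of zero only $O(1+1/(M_2\gamma))$ times. Since $M_1\to\infty$, this forces $\gamma=O(1/H)$.

So $\vartheta_1$ and $\vartheta_2$ are within $O(1/H)$ of rationals with bounded denominators. Taking $Q$ to be a common multiple of all possible denominators gives (6). ∎

*Proof of Lemma 3.* Fix $\delta'\in(0,1)$ and take $Q,R$ from Lemma 4, enlarging $R$ so that $R\ge1/\delta'$. Write $\mathbf 1\{B=0\}=\int\alpha(B)\,d\alpha$, with Haar probability measure on the characters. Call the characters of the form (6) *major*, and the others *minor*.

*Minor characters.* We have $\alpha(B)=\alpha(z)\alpha(z')\alpha(x\cdot y)$. The matrix $[\alpha(x\cdot y)]$ is a tensor power, with norm $N(\alpha)^\ell$. Apply Plancherel's identity in $z$ and $z'$. The minor part of $\mathcal N$ has norm at most
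$$\|h\|_\infty^4\,\Gamma\sqrt{v_1v_2}\,(\delta'H)^\ell=\|h\|_\infty^4(\sqrt5\,\delta')^\ell=O(\delta').$$

*Major characters.* For large $n$, the sets (6) belonging to different $\chi$ are disjoint. Haar measure on each is $\sqrt5H^{-2}d\beta_1d\beta_2$. With $S_R(t)=\int_{-R}^Re(\beta t)\,d\beta$, the major part therefore has kernel
$$\prod_{j=1}^2\Big[h(\xi^{(j)})\,S_R\big(B(\xi^{(j)},\eta^{(j)})\big)\,h(\eta^{(j)})\Big]\cdot\sum_\chi\chi\big(B(\xi,\eta)\big).$$
The first factor is a fixed, continuous, compactly supported function of the real positions. The second depends only on residues modulo $Q$.

Each residue class is a translate of a lattice whose mesh tends to zero. Extend the kernel to be constant on the cells of each class. It then converges in Hilbert–Schmidt norm to the kernel of
$$(h\mathcal T_Rh)\otimes(h\mathcal T_Rh)\otimes\mathcal B .$$
Here $\mathcal T_R$ has kernel $S_R(B)$, and $\mathcal B$ has kernel $\sum_\chi\chi(B)$ on $(\mathcal O/Q\mathcal O)^{\ell+1}$ with uniform probability.

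*The real factors.* Fourier transformation in the last variable decomposes $\mathcal T-\mathcal T_R$ into the kernels $e(\beta x\cdot y)$ with $|\beta|>R$. These have norm $|\beta|^{-\ell/2}$ on $L^2(\mathbb R^\ell)$. By (5), $h\mathcal T_Rh$ has $\tau_1\le1+O(\delta')$ and $\tau_2\le\lambda_*+O(\delta')$.

*The finite factor.* The operator $\mathcal B$ is an orthogonal direct sum over $\chi$. The trivial character contributes the projection onto constants.

For nontrivial $\chi$, let $\mathfrak a=\{t:\chi(t\mathcal O)=1\}$, which is a proper ideal. The kernel $\chi(xy)$ composed with its adjoint is $\mathbf 1\{x-x'\in\mathfrak a\}$, which has norm $1/[\mathcal O:\mathfrak a]$. So the summand for $\chi$ has norm $[\mathcal O:\mathfrak a]^{-\ell/2}$.

The polynomial $t^2-t-1$ has no root modulo $2$ or $3$, so $[\mathcal O:\mathfrak a]\ge4$. Hence $\tau_1(\mathcal B)=1$ and
$$\tau_2(\mathcal B)\le2^{-\ell}\le\frac1{\ell+1}=\lambda_* .$$

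*Collecting terms.* The singular values of a tensor product are the products of the singular values of its factors. Therefore $\limsup\tau_2(\mathcal N)\le\lambda_*+O(\delta')$. Let $\delta'\to0$. ∎

### C.4 Proof of parts (a) and (b)

Let $p_1(\xi)=P_2(B(\xi,\eta)=0)$, and define $p_2(\eta)$ symmetrically. Given $\xi$, each $y$ determines exactly one $z'$ with $B=0$. Riemann sums in $y$ give
$$p_1(\xi)=(1+o(1))\,\frac{\mathcal T\omega(\xi^{(1)})\,\mathcal T\omega(\xi^{(2)})}{\Gamma\,(\int\omega)^2}, \tag{7}$$
and likewise for $p_2$. The estimate is uniform on the supports, because the integrands are equicontinuous and $\mathcal T\omega$ is bounded below by (4). In particular $p_1,p_2\asymp H^{-2}$.

Recall that $m/H^2\ge cn^\varepsilon$ and that there are polynomially many types. By Chernoff's inequality and a union bound, the following holds with probability $1-o(1)$. Every row type $\xi$ in the support is adjacent to $(1+o(1))np_1(\xi)$ sampled columns, and every column type $\eta$ is adjacent to $(1+o(1))mp_2(\eta)$ sampled rows. This proves (b).

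Consider the kernel $G=\mathbf 1\{B=0\}/\sqrt{p_1p_2}$, acting from $L^2(P_2)$ to $L^2(P_1)$. By (5) and (7), it is unitarily equivalent to $\mathcal N$ multiplied on each side by a diagonal operator of norm at most $(1-\delta)^{-1}+o(1)$. By Lemma 3, for large $n$,
$$\tau_2(G)\le\lambda_0:=(1-\delta)^{-3}\lambda_* .$$
The leading singular term of $G$ is $\sqrt{p_1p_2}/\mathbb Ep_1$, which is bounded. Subtracting it leaves a kernel $G_0$ of operator norm at most $\lambda_0$, with
$$|G_0|\le C\big(1+H^2\mathbf 1\{B=0\}\big).$$

We use the matrix Chernoff bound (Tropp, 2012) in the following form. Let $\zeta_1,\dots,\zeta_N$ be i.i.d. vectors in $\mathbb R^q$ with $|\zeta_i|^2\le\Lambda$ and $\|\mathbb E\zeta_i\zeta_i^\top\|\le t$. Then, for $0<\delta\le1$,
$$\mathbb P\Big(\Big\|\frac1N\sum_i\zeta_i\zeta_i^\top\Big\|>(1+\delta)t\Big)\le q\exp\Big(-\frac{\delta^2Nt}{3\Lambda}\Big).$$

First apply it to the $m$ vectors $G_0(\xi_a,\cdot)\in L^2(P_2)$, whose squared norms are $O(H^2)$. It follows that, with probability $1-o(1)$ over the rows, the vector
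$$\zeta(\eta)=m^{-1/2}\big(G_0(\xi_a,\eta)\big)_{a\le m}$$
satisfies $\|\mathbb E_{\eta\sim P_2}\,\zeta\zeta^\top\|\le(1+\delta)\lambda_0^2$. The degree bounds also give $|\zeta(\eta)|^2=O(H^2)$ for every $\eta$ in the support.

Now condition on the rows and apply the bound to $\zeta(\eta_1),\dots,\zeta(\eta_n)$. With probability $1-o(1)$,
$$\big\|[G_0(\xi_a,\eta_b)]\big\|\le(1+\delta)\lambda_0\sqrt{mn}.$$
Up to diagonal factors $1+o(1)$, the normalized pattern equals $[G(\xi_a,\eta_b)]/\sqrt{mn}$. Since $G-G_0$ has rank one, $\lambda(D)\le(1+\delta)\lambda_0+o(1)$. Choosing $\delta$ small proves (a).

### C.5 Proof of parts (c), (d) and (e)

*General position.* Let $W\subset\mathbb R^k$ be a subspace of dimension at most $r-1$. The condition $X(\xi^{(1)})\in W$ confines $\xi^{(1)}$ to an affine subspace of $\mathbb R^{2r-1}$ of dimension at most $r-2$. Some $r-2$ coordinates of $\xi$ then determine the other $r+1$. Each coordinate box has at least $cH_1^2$ elements, so
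$$P_1\big(X(\xi^{(1)})\in W\big)\le CH_1^{-2(r+1)} .$$

If $\mu$ vectors span fewer than $r$ dimensions, then some $r-1$ of them span the rest. The probability that this occurs among the $X_a$ is at most
$$m^\mu\big(CH_1^{-2(r+1)}\big)^{\mu-r+1}\le C'K^{-2s\mu}.$$
The same bound holds for the $Z_b$. Choose $K$ so that the two bounds sum to at most $1/2$. Outside these events, any $\mu$ of the $X_a$ contain $r$ independent vectors, and so do any $\mu$ of the $Z_b$. Their spans are defined over $\mathbb Q(\sqrt5)$, so the choice of $F$ gives (d).

*Separation and conditioning.* The empirical laws of the $\xi_a^{(1)}$ and of the $\eta_b^{(1)}$ converge weakly, in probability, to the law with density $\omega/\int\omega$. Two independent draws from this law have $B\ne0$ almost surely. This gives the second half of (c) for small $c$.

Under the same law, the projections of the unit vectors onto $F$ and onto $F^\perp$ have positive definite second moments. Hence $\tau_r(A),\tau_r(A')\ge c\sqrt{mn}$ with probability $1-o(1)$.

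*Stable span inclusion.* The factors are projections of unit vectors, so they have norm at most $1$. Fix a row type $\xi$ and a unit vector $w\in F\cup F^\perp$. On the neighbors $\eta$ of $\xi$, the quantity $\langle Z(\eta^{(1)}),w\rangle$ is an affine function of $\iota_1y/H_2$. It vanishes identically only if $X(\xi^{(1)})$ is parallel to $w$, which (4) excludes. By compactness, its coefficient vector has norm bounded below, uniformly in $\xi$ and $w$.

Given $B(\xi,\eta)=0$, the law of $y$ is at most a constant times the uniform law on its box. So the slab on which this affine function is smaller than $C\kappa$ in absolute value has conditional probability $O(\kappa)+o(1)$. For a suitable $C$, the slab contains every neighbor $b$ with $|\langle Z_b,w\rangle|<\kappa$.

Slabs have bounded Vapnik–Chervonenkis dimension. Every row has at least $cn^\varepsilon$ neighbors, and their types are conditionally i.i.d. The Vapnik–Chervonenkis inequality and a union bound over rows therefore give the same estimate for the empirical frequencies, uniformly in $w$. The argument for columns is identical. Taking $\kappa$ small proves (e).

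All the required events hold together with probability at least $1/2-o(1)$. ∎

## Appendix D: Proof of Theorem 4

For a matrix $A'$ with factors in the unit ball of $\mathbb R^r$, let
$$\mathcal L_D(A',A)=\frac1{|D|}\sum_{D_{ab}=1}(A'_{ab}-A_{ab})^2 .$$

*Error on the observed entries.* Let $K_G$ be Grothendieck's constant. Optimality of $\widehat A$ and Grothendieck's inequality give
$$\mathcal L_D(\widehat A,A)\le\frac2{|D|}\sum_{D_{ab}=1}E_{ab}(\widehat A_{ab}-A_{ab})\le\frac{4K_G}{|D|}\max_{x_a,y_b\in\{\pm1\}}\sum_{D_{ab}=1}x_ay_bE_{ab}.$$
This is a maximum of $2^{m+n}$ sub-gaussian sums, and $|D|\ge d\max\{m,n\}$. Hence $\mathbb E\,\mathcal L_D(\widehat A,A)\le C\sigma/\sqrt d$.

*From the observed entries to all entries.* We claim that for every $t>0$ there is $t'>0$ such that $\mathcal L_D\le t'$ implies $\mathcal L\le t$, uniformly over the class in the theorem. Since $\mathcal L\le4$, the theorem then follows from Markov's inequality.

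Suppose instead that $\mathcal L_D\to0$ and $\mathcal L>t$ along some sequence. For each member, form $(X_a,Z_b)$ as in (3) at a uniformly random observed entry. These vectors are bounded, so their laws converge weakly along a subsequence to the law of a pair $(X,Z)$.

In the limit, $\langle X,Z\rangle=0$ almost surely. Inequality (1) passes to the limit for continuous test functions, and then to all test functions by density.

Let $u$ denote the first $r$ coordinates of $X$. For a unit vector $w$ and continuous $g\ge0$, Assumption 2 and lower semicontinuity give
$$\mathbb E\big[\mathbf 1\{|\langle u,w\rangle|<\kappa\}\,g(Z)\big]\le\theta\,\mathbb Eg(Z).$$
So, almost surely, the conditional law of $X$ given $Z$ puts mass at most $\theta$ on this slab for every $w$ in a countable dense set.

On any subspace of dimension less than $r$, we have $\langle u,w_0\rangle=0$ for some unit vector $w_0$. Since $|u|\le1$, the part of the support in that subspace lies in the slab of any $w$ with $|w-w_0|<\kappa$. The same argument applies to $Z$ given $X$.

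Lemma 2 now gives $X\in W$ and $Z\in W^\perp$ almost surely. But $\mathcal L$ is the mean of $\langle X,Z\rangle^2$ under the product of the two marginal laws, so it tends to zero along the subsequence. This contradicts $\mathcal L>t$. ∎
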